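# The Sample Complexity of Private Multi-Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private worst-group risk minimization without convexity. The learner samples adaptively from $p$ groups and outputs a randomized hypothesis from a class of size $2^d$, under an arbitrary bounded loss. Without privacy, excess risk $\alpha$ costs $\tilde\Theta((d+p)/\alpha^2)$ samples, so the class and the groups contribute additively. We show that privacy destroys this additivity, and we determine what replaces it. Under $\epsilon$-DP the sample complexity is
$$\tilde\Theta\Big(\frac{d+p}{\alpha^2}+\frac{p+d\min\{p,1/\alpha\}}{\epsilon\alpha}\Big).$$
Under $(\epsilon,\delta)$-DP it is
$$\frac{d+p}{\alpha^2}+\frac{d+p}{\epsilon\alpha}+\min\Big\{\frac{d\,p^{1/5}}{\epsilon^{4/5}\alpha^{6/5}},\ \frac{d}{\epsilon\alpha^{3/2}}\Big\},$$
up to logarithmic factors and a factor $\min\{d,p\}^\eta$, for any fixed $\eta>0$. The latter factor disappears when $\max\{d,p\}\ge\min\{d,p\}^{1+\eta}$. Our main algorithmic tool is a recursive procedure that privately selects a hypothesis satisfying many constraints, while privately deciding which constraints need more data.

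## 1 Introduction

In multi-distribution learning, one model must serve $p$ groups with unknown distributions $D_1,\dots,D_p$. Let $\mathcal H$ be a class of at most $2^d$ hypotheses and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. Write $L_i(h)=\mathbb E_{z\sim D_i}\ell(h,z)$, and $L_i(w)=\mathbb E_{h\sim w}L_i(h)$ for a distribution $w$ on $\mathcal H$. The task is to find $w$ with
$$\max_{i\in[p]}L_i(w)\le \mathrm{OPT}+\alpha,\qquad \mathrm{OPT}:=\min_{h\in\mathcal H}\max_{i\in[p]}L_i(h).\tag{1}$$

This objective underlies collaborative learning, group distributionally robust optimization and min-max fairness. The central fact about it is that adaptive sampling makes groups cheap: $\tilde\Theta((d+p)/\alpha^2)$ samples are necessary and sufficient, instead of $pd/\alpha^2$ [HJZ22, ZZCDL24].

The data in these applications is often sensitive. For one distribution, differential privacy (DP) adds only $O(d/(\epsilon\alpha))$ samples [MT07, KLNRS11]. This suggests that for $p$ groups it should add $\tilde O((d+p)/(\epsilon\alpha))$. Zhou and Bassily [ZB24] began the study of the private problem. They treated convex Lipschitz losses and asked for the optimal rate under adaptive sampling. We answer that question for general bounded losses, where the additive guess turns out to be false.

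### 1.1 Contribution

Let $K_{\epsilon,\delta}$ be the least $K$ such that, for every class of size at most $2^d$ and every loss, some $(\epsilon,\delta)$-DP learner draws at most $K$ samples and achieves (1) with probability $0.99$ for all $D_1,\dots,D_p$. Throughout, $d\ge1$, $p\ge2$, $\epsilon\le1$, and $\alpha$ is below a small absolute constant.

**Theorem 1 (Pure DP).**
$$K_{\epsilon,0}=\tilde\Theta\Big(\frac{d+p}{\alpha^2}+\frac{p+d\min\{p,1/\alpha\}}{\epsilon\alpha}\Big).$$

**Theorem 2 (Approximate DP).** *Let $0<\delta\le\epsilon\alpha$ and*
$$K^*=\frac{d+p}{\alpha^2}+\frac{d+p}{\epsilon\alpha}+\min\Big\{\frac{d\,p^{1/5}}{\epsilon^{4/5}\alpha^{6/5}},\ \frac{d}{\epsilon\alpha^{3/2}}\Big\}.$$
*For every fixed $\eta\in(0,1]$,*
$$\Omega\Big(\frac{K^*}{\log p}\Big)\ \le\ K_{\epsilon,\delta}\ \le\ \tilde O\Big(K^*+\frac{\min\{d,p\}^{1+\eta}}{\epsilon\alpha}\Big).$$
*The hidden polylogarithm has degree $O(1/\eta)$.*

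To read these bounds, take $d\ge p^2$ and ignore logarithms.

| Setting | Privacy is free exactly when | Samples at $\epsilon=\alpha\le 1/p$ |
|---|---|---|
| One distribution | $\epsilon\gtrsim\alpha$ | $d/\alpha^2$ |
| $p$ groups, approximate DP | $\epsilon\gtrsim\min\{p^{1/4}\alpha,\sqrt\alpha\}$ | $p^{1/5}d/\alpha^2$ |
| $p$ groups, pure DP | $\epsilon\gtrsim\min\{p\alpha,1\}$ | $pd/\alpha^2$ |

Under pure DP, adaptive sampling can therefore be useless. Moreover, the two privacy notions are polynomially separated, although their worst-case costs agree for one distribution.

The exponent $1/5$ comes from a conflict between statistics and privacy. A mixture of $m$ hypotheses tolerates an excess risk of $m\alpha$ in an occasional component. Ruling out larger excesses on all groups takes $pd/(m\alpha)^2$ samples. Publishing $m$ hypotheses privately takes $d\sqrt m/(\epsilon\alpha)$ samples. We prove that every learner faces this trade-off, and that it can be attained.

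The results also cover Euclidean parameter spaces, as in [ZB24], once convexity is dropped.

**Corollary 3.** *Theorems 1 and 2 hold, up to logarithmic factors, for $[0,1]$-valued $1$-Lipschitz losses on the unit ball of $\mathbb R^d$, where the learner outputs a distribution on the ball.*

### 1.2 Related Work

For convex losses in dimension $d$ and $K$ samples, [ZB24] obtain excess risks $\tilde O(\sqrt{p/K}+p\sqrt d/(K\epsilon))$ and $\tilde O(d^{1/4}/\sqrt{K\epsilon}+\sqrt{p/K}/\epsilon)$. Their privacy lower bound assumes $K/p$ samples per group. Private saddle-point methods [GGP24, BGM24], applied to this objective, sample all groups equally. The work [CSL26] develops practical gradient methods for fixed datasets. For finite classes, the exponential mechanism on the worst empirical risk uses $\tilde O(pd/\alpha^2+pd/(\epsilon\alpha))$ samples. We know of no earlier lower bound showing that privacy breaks additivity under adaptive sampling.

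The non-private model originates in [BHPQ17, HJZ22]. Our outer loop follows the best-response approach of [AHZ23, ZZCDL24] and reuses samples as in [ZZCDL24]. Peng [Pen24] used width reduction and loss truncation for this problem. The role of width for nonnegative losses goes back to fractional packing [PST95].

Our selection procedure ends with propose-test-release [DL09] applied to an exponential mechanism, as in [BGSUZ21]; see also [CHS14]. Choosing the parameters of a stable step by a private recursive call is an idea from [BNS13]. The lower bounds build on packing arguments [HT10], fingerprinting [BUV14, DSSUV15, SU17], and the lower bound for deterministic proper learners in [ZZCDL24].

## 2 Preliminaries

**Sample oracles and privacy:** The input is a *table* with one row per group. The $t$-th call to oracle $i$ returns entry $t$ of row $i$. Two tables are *neighbors* if they differ in one entry. A learner is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two neighbors are *$(\epsilon,\delta)$-close*. This means that $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$, and conversely.

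Privacy and the sample budget must hold on every table. Accuracy is measured when the entries of row $i$ are independent draws from $D_i$. Our algorithms remain private if their oracle calls are published. Our lower bounds assume only that the final output is private. By rounding losses, we may take $\mathcal Z$ finite.

**Notation:** We write $x_+=\max\{x,0\}$, and $L_i^{[t]}$ for the empirical risk on the first $t$ entries of row $i$. The letter $C$ denotes large absolute constants. Set
$$\Lambda=C\Big(\eta^{-2}+\log\frac{dp}{\alpha\epsilon\delta}\Big),$$
omitting $\eta$ and $\delta$ for pure DP. The notation $\tilde O,\tilde\Theta$ hides powers of $\Lambda$.

**Standard tools:** Besides basic composition, group privacy and the Laplace mechanism, we use the following facts [DR14, Chapter 3].

- *Exponential mechanism.* Given a score of sensitivity $\Delta$ on a set $Y$, this $\epsilon$-DP mechanism comes within $2\Delta(\log|Y|+t)/\epsilon$ of the minimum with probability $1-e^{-t}$.
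- *AboveThreshold.* This $\epsilon$-DP mechanism compares up to $m$ adaptive queries of sensitivity $\Delta$ with a threshold, and halts ("fires") at its first positive answer. With probability $1-\beta$, all comparisons are correct up to $8\Delta\log(2m/\beta)/\epsilon$.
- *Advanced composition.* If $\epsilon\sqrt m\le1/2$ and $t\ge1$, then $m$ adaptive $(\epsilon,\delta)$-DP mechanisms are together $(3\epsilon\sqrt{mt},\,m\delta+e^{-t})$-DP.

## 3 Private Reweighting of Excess Risks

This section reduces learning to a short sequence of selection problems and proves the upper bound of Theorem 1. We reweight groups using only the positive part of their excess risk. The weights then only increase, and each increases only a few times. This permits both sample reuse and cheap private monitoring.

### 3.1 Algorithm description

Let $\nu=\alpha/(40\log_2(4p))$. Fix an integer $1\le m\le p/\nu$ and the *width* $\theta=6m\nu$. For a guess $v$ of $\mathrm{OPT}$, put $e_i(h)=(L_i(h)-v)_+$.

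Call $\lambda\in\mathbb R^p$ *admissible* if each $p\lambda_i$ is a positive integer and $\sum_i\lambda_i\le2$. A *responder* $\mathcal B$ takes an admissible $\lambda$ and returns a hypothesis or $\bot$. A response $h$ is *good* if
$$\sum_i\lambda_ie_i(h)\le3\nu\qquad\text{and}\qquad\max_ie_i(h)\le\theta.\tag{2}$$

> **Algorithm 1 (Private Excess Reweighting, with guess $v$).**
>
> 1. Read a sample $E_i$ of size $n_E=\lceil\Lambda^4(\nu^{-2}+(\epsilon\nu)^{-1})\rceil$ from each group. The responder works on the remaining table. Set $\lambda_i=1/p$ and $c_i=0$.
> 2. For $t=1,\dots,m$:
>    - If $t=1$ or $\lambda$ changed in the previous round, let $h_t=\mathcal B(\lambda)$, rejecting on $\bot$. Otherwise let $h_t=h_{t-1}$.
>    - For each $i$, add $(L_{E_i}(h_t)-v-\nu)_+$ to $c_i$ and compare $c_i$ with $\theta$ by AboveThreshold. If it fires, double $\lambda_i$, reset $c_i$ to $0$, and start a new instance.
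>    - Reject if $\sum_i\lambda_i>2$.
> 3. Let $w$ be uniform on $h_1,\dots,h_m$. Accept $w$ if a Laplace estimate of $\max_iL_{E_i}(w)$ is at most $v+\alpha/2$. Otherwise reject.

Here $L_{E_i}$ is the empirical risk on $E_i$. Each AboveThreshold instance and the final estimate use privacy parameter $\epsilon/\Lambda^2$.

The learner performs binary search over $v\in\{0,\nu,\dots,\lceil1/\nu\rceil\nu\}$, using unread entries in each of its at most $\Lambda$ runs. It returns the output of an accepted guess that is $0$ or whose predecessor was rejected.

**Theorem 4.** *Suppose the responder has the following properties.*

*(a) Any $\min\{m,p+1\}$ adaptive calls are together $(\epsilon/\Lambda,\delta/\Lambda)$-DP.*

*(b) If $v\ge\mathrm{OPT}$, then with probability $1-e^{-\Lambda/2}$ over the table, every admissible call returns a good response with probability $1-e^{-\Lambda/2}$ over its own coins.*

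*Then the learner is $(\epsilon,\delta)$-DP and achieves (1) with probability $0.99$. Outside the responder, it reads $\tilde O(p/\alpha^2+p/(\epsilon\alpha))$ entries.*

*Proof.* **Privacy:** Each change of $\lambda$ increases $p\sum_i\lambda_i$ by at least one, so a run makes at most $\min\{m,p+1\}$ calls. An entry outside the sets $E_i$ affects the run only through these calls. An entry of $E_i$ affects it only through at most $\log_2(4p)$ AboveThreshold instances and the final estimate. Each run is thus $(\epsilon/\Lambda,\delta/\Lambda)$-DP, and we compose over runs.

**Utility:** Fix all coins and all data except $E_i$. The sequence $(h_t)$ is then determined by the rounds in which group $i$ fires. Hence every $h_t$ lies in a set of at most $m(m+1)^{\log_2(4p)}\le e^{\Lambda^2}$ hypotheses that does not depend on $E_i$. Also, the counters have sensitivity $m/n_E$. By Hoeffding's inequality and a union bound, with probability $0.99$ the following hold in all runs:

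- $|L_{E_i}(h_t)-L_i(h_t)|\le\nu$ for all $i,t$;
- all comparisons are correct up to $\theta/2$, and the final noise has magnitude at most $\nu$;
- all responses are good if $v\ge\mathrm{OPT}$.

Let $v\ge\mathrm{OPT}$. The increment of $c_i$ in round $t$ is at most $e_i(h_t)\le\theta$. A doubling of $\lambda_i$ requires increments totalling at least $\theta/2$ since the last one. Writing $\lambda^t$ for the weights used in round $t$, we get at all times
$$\sum_i\lambda_i\le1+\frac2\theta\sum_t\sum_i\lambda_i^te_i(h_t)\le1+\frac{6m\nu}{\theta}=2.$$
So the loop does not reject. Each group uses at most $\log_2(4p)$ instances, and its counter never exceeds $5\theta/2$. Therefore $L_{E_i}(w)\le v+\nu+15\nu\log_2(4p)$, and the run accepts.

The search thus ends at some $v\le\mathrm{OPT}+\nu$. Acceptance implies $\max_iL_i(w)\le v+\alpha/2+2\nu\le\mathrm{OPT}+\alpha$. ∎

### 3.2 A responder from the exponential mechanism

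For a multiple $N$ of $p$, define
$$\Phi_\lambda(h)=\sum_i\lambda_i\big(L_i^{[\lambda_iN]}(h)-v\big)_+ .$$
This score has sensitivity $1/N$. Since the weights only increase, all the scores in one run together use at most $2N$ entries.

**Lemma 5.** *If $N\ge(d+3p+\Lambda)/\nu^2$, then with probability $1-e^{-\Lambda}$ we have $|\Phi_\lambda(h)-\sum_i\lambda_ie_i(h)|\le\nu$ for all $h$ and all admissible $\lambda$.*

*Proof.* The error is at most $\max_{\sigma\in\{\pm1\}^p}\sum_i\sigma_i\lambda_i(L_i^{[\lambda_iN]}(h)-L_i(h))$. For fixed $\sigma,\lambda,h$, this is $1/N$ times a sum of at most $2N$ independent centered variables, each with range of length one. It exceeds $\nu$ with probability at most $e^{-N\nu^2}$. There are at most $2^p\cdot4^p\cdot2^d$ triples. ∎

Take $m=\lceil1/\nu\rceil$, so that the second condition in (2) is automatic. Let $\mathcal B$ be the $\epsilon_0$-DP exponential mechanism for $\Phi_\lambda$, with $N$ as in Lemma 5 and $N\ge2(d+\Lambda)/(\epsilon_0\nu)$. If $v\ge\mathrm{OPT}$, an optimal hypothesis has score at most $\nu$. The response then has score at most $2\nu$ and is good, so (b) holds.

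Choosing $\epsilon_0=\epsilon/(\Lambda\min\{m,p+1\})$ gives (a) with $\delta=0$. This proves the upper bound of Theorem 1. Choosing $\epsilon_0=\epsilon/(\Lambda^2\sqrt m)$ and using advanced composition gives
$$K_{\epsilon,\delta}=\tilde O\Big(\frac{d+p}{\alpha^2}+\frac p{\epsilon\alpha}+\frac d{\epsilon\alpha^{3/2}}\Big).\tag{3}$$

## 4 Private Selection under Many Constraints

To use fewer rounds, the responder must enforce all $p$ constraints $e_i(h)\le\theta$. The exponential mechanism would do this by reading every group with precision proportional to $d$, for a total of $pd$. We show that under approximate DP a total of roughly $d+p$ is enough.

Consider the logarithm of the number of hypotheses that satisfy given thresholds on the $p$ risks. It is monotone in the thresholds and at most $d$. So there should be thresholds at which its slopes sum to about $d$, and each group should need precision only in proportion to its own slope. The difficulty is to find such thresholds privately. That is another selection problem, but with a much shorter answer, so we can recurse.

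### 4.1 The selection theorem

The following formulation is closed under this recursion.

**Definition 6.** A *selection problem of size $s\ge1$* has a public candidate set $Y$ with $1\le|Y|\le e^s$. Each $y\in Y$ has a public, finite, nonempty set $\Omega_y$ of *witnesses*. These sets are disjoint, with union $\Omega$.

There are $q$ constraints. For each constraint $i$ and each *precision* $n\in[1,s]$, a function $f_i^n:\Omega\to\mathbb R$ is computed from a public finite set of table entries. *Reading $i$ at precision $n$* means reading those entries. Put
$$\mathrm{val}(y)=\min_{\omega\in\Omega_y}\max_if_i^1(\omega).$$

- The problem is *$\rho$-sensitive* if, for any two neighboring tables, there are $\rho_i\ge0$ with $\sum_i\rho_i\le\rho$ such that every $f_i^n(\omega)$ changes by at most $\rho_i/n$.
- A table is *$\zeta$-coherent* if $|f_i^n(\omega)-f_i^{n'}(\omega)|\le\zeta$ for all $i,n,n',\omega$.
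- An answer $y$ is *correct* if $\mathrm{val}(y)\le1$. The answer $\bot$ is correct if no candidate has value at most $0$.

**Theorem 7.** *Let $Q\ge1$ be an integer and let $C_0$ be a large absolute constant. Suppose that*
$$\Lambda\ge C_0(Q^2+\log(qs)),\qquad A\ge\Lambda^3s^{1/Q},\qquad 0<\rho,\zeta\le\Lambda^{-8Q}.$$
*Every $\rho$-sensitive selection problem has an algorithm with the following properties.*

1. *It is $(\Lambda^{8Q}\rho,\ \Lambda^Qe^{-\Lambda})$-DP, even if the precisions it uses are published.*
2. *On a $\zeta$-coherent table, it is correct with probability $1-\Lambda^Qe^{-\Lambda}$.*
3. *In every execution, it reads constraint $i$ only at precisions up to $A+x_i$, for some $x_i\ge0$ with $\sum_ix_i\le16\Lambda s$.*

The algorithm and its analysis are in Appendix A.

### 4.2 Proof of the upper bound in Theorem 2

Set
$$Q=\lceil1/\eta\rceil+1,\qquad A=\Lambda^3d^{1/Q},\qquad\zeta=\Lambda^{-8Q},\qquad\rho=\epsilon\Lambda^{-8Q-3}/\sqrt m.$$
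Our choice of $\Lambda$ gives $\Lambda^Qe^{-\Lambda}\le e^{-\Lambda/2}$. The responder applies Theorem 7 with $Y=\mathcal H$, $\Omega_h=\{h\}$, $s=d$, and the $p+1$ constraints
$$f_0^n(h)=\frac{\Phi_\lambda(h)}\nu-1,\qquad f_i^n(h)=\frac2\theta\big(L_i^{[t(n)]}(h)-v\big)-\frac12\quad(i\in[p]),$$
where
$$t(n)=\Big\lceil\frac{8(d+3\Lambda)}{(\zeta\theta)^2}+\frac{4n}{\theta\rho}\Big\rceil .$$
Take $N$ as in Lemma 5, with also $N\ge2d/(\nu\rho)$.

**Privacy:** An entry of row $i$ affects only $f_0^n$ and $f_i^n$, each by at most $\rho/(2n)$. So the problem is $\rho$-sensitive, and each call is $(\epsilon\Lambda^{-3}/\sqrt m,\ e^{-\Lambda/2})$-DP. Advanced composition gives condition (a) of Theorem 4.

**Utility:** There are at most $e^\Lambda$ distinct values $t(n)$. By Hoeffding's inequality, with probability $1-e^{-\Lambda}$ every $L_i^{[t(n)]}(h)$ is within $\zeta\theta/4$ of $L_i(h)$. Assume this event and that of Lemma 5. The table is then $\zeta$-coherent for every admissible $\lambda$. If $v\ge\mathrm{OPT}$, an optimal hypothesis has value at most $0$. Any hypothesis of value at most $1$ satisfies (2). This gives condition (b).

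**Samples:** All calls in a run read prefixes of the same rows. By property 3, together they read at most
$$2N+p\Big(1+\frac{8(d+3\Lambda)}{(\zeta\theta)^2}+\frac{4A}{\theta\rho}\Big)+m\cdot\frac{64\Lambda d}{\theta\rho}$$
entries. Hence
$$K_{\epsilon,\delta}\le\Lambda^{O(Q)}\Big(\frac{d+p}{\alpha^2}+\frac{p+d\sqrt m}{\epsilon\alpha}+\frac{pd}{m^2\alpha^2}+\frac{p\,d^{1/Q}}{\sqrt m\,\epsilon\alpha}\Big).$$
With $m=\lceil\max\{(p\epsilon/\alpha)^{2/5},\ p\,d^{1/Q-1}\}\rceil$, the bracket is
$$O\Big(\frac{d+p}{\alpha^2}+\frac{d+p+\sqrt{p\,d^{1+1/Q}}}{\epsilon\alpha}+\frac{d\,p^{1/5}}{\epsilon^{4/5}\alpha^{6/5}}\Big).$$
The square root is at most $p+d^{1+1/Q}$. It is also at most $\max\{d,p^{Q/(Q-1)}\}$, as one sees by comparing $d$ with $p^{Q/(Q-1)}$. It is therefore at most $d+p+\min\{d,p\}^{1+\eta}$. Taking the better of this bound and (3) completes the proof. ∎

## 5 Lower Bounds under Adaptive Sampling

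An adaptive learner can put all its samples into one hard group. Embedding a single-distribution instance therefore cannot give a product of $d$ and $p$. Parts (b) and (c) below use instances in which the groups interact.

**Theorem 8.** *Let $0\le\delta\le\epsilon\alpha$.*

*(a) $K_{\epsilon,\delta}=\Omega\big((d+p)(\alpha^{-2}+(\epsilon\alpha)^{-1})\big)$.*

*(b) If $d\ge C\log^3p$, then $K_{\epsilon,0}=\Omega\big(d\min\{p,1/\alpha\}/(\epsilon\alpha\log^3p)\big)$.*

*(c) If $p\ge3$, $d\ge C\log p$ and $1\le m\le1/(4\alpha)$, then*
$$K_{\epsilon,\delta}=\Omega\Big(\min\Big\{\frac{pd}{m^2\alpha^2},\ \frac{d\sqrt m}{\epsilon\alpha}\Big\}\Big).$$

The proof is in Appendix B. We now complete the results of Section 1.1.

*Lower bound of Theorem 1.* Combine (a) and (b). When $d<C\log^3p$, part (a) alone suffices. ∎

*Lower bound of Theorem 2.* By (a), only the last term of $K^*$ needs attention. Let $m_0=(p\epsilon/\alpha)^{2/5}$. If $m_0<1$, that term is at most $d/(\epsilon\alpha)$. It is always at most $d(p/\alpha^2+1/(\epsilon\alpha))$, so (a) also suffices when $p=2$ or $d<C\log p$. In the remaining case, apply (c) with $m=\min\{m_0,1/(4\alpha)\}$. Since $m\le m_0$, the minimum in (c) equals $d\sqrt m/(\epsilon\alpha)$. ∎

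*Proof of Corollary 3.* For the upper bounds, use an $\alpha/2$-net of size $2^{O(d\log(1/\alpha))}$. For the lower bounds, place $2^d$ hypotheses at $1/2$-separated points $x_h$ of the ball and define
$$\tilde\ell(x,z)=\tfrac14\min\big\{1,\ \min_h(\ell(h,z)+4\|x-x_h\|)\big\}.$$
This loss is $1$-Lipschitz and equals $\ell(h,z)/4$ at $x_h$. Rounding $x$ to its nearest $x_h$ never increases it. So a learner with accuracy $\alpha$ for $\tilde\ell$ gives one with accuracy $4\alpha$ for $\ell$. ∎

**Remark:** The map $w\mapsto\mathbb E_{h\sim w}\ell(h,z)$ is linear, and competing with the best mixture is at least as hard as (1). The lower bounds therefore also apply to convex worst-group risk minimization over a simplex with $2^d$ vertices.

## 6 Conclusion

We determined the sample complexity of private multi-distribution learning for finite classes and bounded losses. The bounds are tight up to logarithms for pure DP. For approximate DP, an additional factor $\min\{d,p\}^\eta$ remains when $d$ and $p$ are polynomially close. The results are information-theoretic, and the selection procedure is not computationally efficient.

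The lower bounds concern learners that output distributions on $\mathcal H$, as in [ZZCDL24]. In classification one may also allow predictors outside the class, such as majority votes. Whether this restores additivity in the agnostic private setting is open.

## Appendix A: Missing Proofs in Section 4

We prove Theorem 7 by induction on $Q$, keeping $A$ and $\Lambda$ fixed.

### A.1 Verification and base case

Before returning a candidate $y$, the algorithm checks that $\mathrm{val}(y)+\mathrm{Lap}(\Lambda^{-2})\le3/4$, and otherwise returns $\bot$. This check is $\Lambda^2\rho$-DP, and its noise has magnitude at most $1/4$ with probability $1-e^{-\Lambda}$. For correctness it therefore suffices to find a candidate of value at most $1/2$, under the *promise* that some candidate has value at most $0$.

Suppose $s\le A$, which includes the case $Q=1$. Run the $\Lambda^2\rho$-DP exponential mechanism on the score $\min_{\omega\in\Omega_y}\max_if_i^s(\omega)$, whose sensitivity is $\rho/s$. With probability $1-e^{-\Lambda}$, the result has value at most $2\zeta+4/\Lambda\le1/2$. From now on assume $s>A$.

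### A.2 Algorithm description

Let $\kappa=\Lambda^{-3}$. The state consists of a round number $r$, numbers $g$ and $G$, a precision $n_i$ and a *cap* $b_i$ for each constraint, and a weight function $\mu:\Omega\to(0,1]$. The numbers are public. The formula defining $\mu$ is public, but its values depend on the table.

Define the *demands*, the *overflow*, and the *mass* of a function $x\ge0$ by
$$u_i(\omega)=A\,e^{\Lambda f_i^{n_i}(\omega)},\qquad U(\omega)=\sum_i(u_i(\omega)-b_i)_+,\qquad M(x)=\sum_{y\in Y}\max_{\omega\in\Omega_y}x(\omega).$$
The algorithm shrinks $G$ while maintaining
$$M(\mu\mathbf 1\{U=0\})\ge e^g,\qquad M(\mu e^{-(r-1)U})\le e^{g+G}.\tag{4}$$

**The auxiliary problem.** A *profile* is a vector $\tau$ in which each $\tau_i$ is either $(1+1/\Lambda)b_i$ or a larger integer. We require that the set $I=I(\tau)$ of indices of the second kind satisfy $\sum_{i\in I}\tau_i\le2\Lambda G$. Put $b_i^\tau=e^{3\kappa}\tau_i$ and
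$$\mu_\tau=\mu\cdot\exp\Big(-r\sum_{i\notin I}(\min\{u_i,b_i^\tau\}-b_i)_+-r\sum_{i\in I}(b_i^\tau-b_i)\Big).$$

The auxiliary problem has size $s'=\Lambda^2G/A$, and its candidates are the profiles. A witness for $\tau$ is a pair $(\tau,S)$, where $S\subseteq\Omega$ is nonempty and has at most one element in each $\Omega_y$. There are $q+1$ constraints:
$$F_i^n(\tau,S)=\frac1\kappa\max_{\omega\in S}\log\frac{Ae^{\Lambda f_i^n(\omega)}}{\tau_i}-1,\qquad F_*^n(\tau,S)=4+\frac{10}G\Big(g-\log\sum_{\omega\in S}\mu_\tau(\omega)\Big).$$
The last one does not depend on $n$ and uses only entries that have already been read.

> **Algorithm 2 (Recursive Selection).**
>
> 1. Set $r=1$, $g=0$, $G=s$, $\mu\equiv1$, $n_i=A$ and $b_i=2A$.
> 2. While $G>A$:
>    - Solve the auxiliary problem recursively, with $Q-1$ in place of $Q$.
>    - If the answer is a profile $\tau$, set $n_i=\min\{s,\tau_i\}$ for $i\in I(\tau)$, and let $u_i'$ denote the resulting demands. Update, in this order,
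>    $$\mu\leftarrow\mu\cdot\exp\Big(-r\sum_i(\min\{u_i',b_i^\tau\}-b_i)_+\Big),\qquad b\leftarrow b^\tau,\qquad g\leftarrow g+0.3G.$$
>    - Whatever the answer, set $G\leftarrow3G/4$ and $r\leftarrow r+1$.
> 3. Run the test of Section A.5. If it passes, draw $y$ with probability proportional to $\max_{\omega\in\Omega_y}\mu(\omega)e^{-(r+1)U(\omega)}$. Otherwise return $\bot$.

The loop has at most $\Lambda/2$ rounds, so $r+1\le\Lambda$ throughout.

### A.3 Properties that hold on every table

We have $n_i\ge A$ and $b_i\ge2A$. Whenever $n_i$ is reset, $\tau_i\le2\Lambda n_i$. Between resets, the cap grows by a factor of at most $e^{2/\Lambda}$ per round. Hence
$$b_i\le6\Lambda n_i,\qquad\text{and}\qquad b_i^\tau\le6\Lambda n_i\ \text{ for every profile $\tau$ and }i\notin I(\tau).\tag{5}$$

The map $f\mapsto\min\{Ae^{\Lambda f},b\}$ is $\Lambda b$-Lipschitz. By (5), each clipped demand appearing in $\mu$ or $\mu_\tau$ changes by at most $6\Lambda^2\rho_i$ between neighbors. Summing over constraints and rounds gives
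$$\log\mu\ \text{ and }\ \log\mu_\tau\ \text{ have sensitivity at most }6\Lambda^4\rho.\tag{6}$$

A profile has $|I|\le\Lambda G/A$, so there are at most $(1+2q\Lambda s)^{\Lambda G/A}\le e^{s'}$ profiles. Moreover,
$$1\le s'\le G/\Lambda,\qquad s'\le s\Lambda^3/A\le(A/\Lambda^3)^{Q-1}.$$
Between neighbors, $F_i^n$ changes by at most $\Lambda^4\rho_i/n$. By (6), $F_*^n$ changes by at most $60\Lambda^4\rho/G\le60\Lambda^4\rho/n$. So the auxiliary problem is $\Lambda^5\rho$-sensitive, and a $\zeta$-coherent table is $\Lambda^4\zeta$-coherent for it. The induction hypothesis therefore applies.

### A.4 The invariant

**Lemma 9.** *Suppose the table is $\zeta$-coherent, the promise holds, and all recursive answers are correct. Then (4) holds initially and after every round.*

*Proof.* By coherence, changing the precision changes a demand by a factor of at most $e^{\Lambda\zeta}\le e^\kappa$. Initially the promised witness has $u_i\le Ae^\kappa\le b_i$ for all $i$, and $|Y|\le e^s$. This gives (4). Now assume (4) at the start of a round.

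**Case 1: the answer is $\bot$.** It suffices to show that $M(\mu e^{-rU})<e^{g+G/2}$. Suppose not, and let $\omega_y$ maximize $\mu e^{-rU}$ on $\Omega_y$. By (4), the $\omega_y$ with $U(\omega_y)>G$ contribute at most $e^g$. The others therefore contribute at least $\frac12e^{g+G/2}$.

To each remaining $\omega$ we assign a profile. Let
$$I=\{i:u_i(\omega)>(1+1/\Lambda)b_i\},\qquad \tau_i=\lceil u_i(\omega)\rceil\ \text{ for }i\in I.$$
For $i\in I$ we have $u_i\le(\Lambda+1)(u_i-b_i)$. Since $U(\omega)\le G$, this gives $\sum_{i\in I}\tau_i\le2\Lambda G$, so $\tau$ is a profile. Also $u_i(\omega)\le\tau_i$ for all $i$. For $i\in I$, the bound $\tau_i\ge1/\kappa$ gives $b_i^\tau-u_i(\omega)\le5\kappa\tau_i$. Thus
$$\mu_\tau(\omega)=\mu(\omega)e^{-rU(\omega)}\exp\Big(-r\sum_{i\in I}(b_i^\tau-u_i(\omega))\Big)\ge\mu(\omega)e^{-rU(\omega)}e^{-10G/\Lambda}.$$

There are at most $e^{G/\Lambda}$ profiles. So for some $\tau$, the set $S$ of witnesses assigned to it satisfies
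$$\log\sum_{\omega\in S}\mu_\tau(\omega)\ge g+G/2-\log2-11G/\Lambda\ge g+0.4G.$$
Hence $F_*^1(\tau,S)\le0$. Coherence and $u_i\le\tau_i$ give $F_i^1(\tau,S)\le0$ for all $i$. This contradicts the correctness of $\bot$.

**Case 2: the answer is a profile $\tau$.** Use primes for the updated state. There is a set $S$ for which all constraints at $(\tau,S)$ are at most $1$ at precision $1$. By coherence, $u_i'\le e^{3\kappa}\tau_i=b_i'$ on $S$, so $U'=0$ on $S$. Also $\mu'\ge\mu_\tau$ pointwise, and $F_*^1\le1$ gives $\sum_{\omega\in S}\mu_\tau(\omega)\ge e^{g+0.3G}=e^{g'}$. This proves the first inequality in (4).

For the second, let $X=\sum_i(u_i'-b_i)_+$. The update gives $\mu'e^{-rU'}=\mu e^{-rX}$. Only the demands in $I$ have changed, so
$$U\le X+2\kappa\sum_{i\in I}u_i'\le X+2\kappa(X+2\Lambda G).$$
Hence $(r-1)U\le rX+4G/\Lambda$, and
$$M(\mu'e^{-rU'})\le e^{g+G+4G/\Lambda}\le e^{g+1.05G}=e^{g'+G'}.\qquad∎$$

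### A.5 The final draw

Fix the public state after the loop, where $G\le A$. For any table $\mathbf z$, let $P_{\mathbf z}$ be the sampling distribution in step 3. Call $\mathbf z$ *safe* if $P_{\mathbf z}$ and $P_{\mathbf z'}$ are $(\Lambda^7\rho,e^{-\Lambda})$-close for every neighbor $\mathbf z'$.

The test computes the Hamming distance to the nearest unsafe table, which is $\infty$ if there is none. This depends only on entries already read. It adds $\mathrm{Lap}(\Lambda^{-7}/\rho)$, and passes if the result exceeds $\Lambda^{-6}/\rho$.

**Privacy:** Step 3 is $(2\Lambda^7\rho,e^{-\Lambda})$-DP. If one of two neighbors is safe, this follows by composition. If both are unsafe, the test passes with probability at most $e^{-\Lambda}$ on each.

**Utility:** Consider two tables at distance $j\le\Lambda^{-5}/\rho$, and mark the quantities of one by tildes. We have $\tilde u_i\le u_i(1+2\Lambda\rho_i/n_i)$ for some $\rho_i\ge 0$ with $\sum_i\rho_i\le j\rho$. By (5), $u_i/n_i\le6\Lambda+U/A$. Together with (6), this gives
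$$|\log\tilde\mu-\log\mu|\le6j\rho\Lambda^4,\qquad\tilde U\le U+2j\rho\Lambda(6\Lambda+U/A).\tag{7}$$
In particular $\tilde U\le U+\Lambda^{-2}(1+U)$, and the same holds with the tables exchanged.

Suppose the actual table satisfies (4), and let $\mathcal N$ be the Hamming ball of radius $\Lambda^{-5}/\rho$ around it. By (7), every table in $\mathcal N$ satisfies
$$M(\tilde\mu e^{-r\tilde U})\le e^{g+A+1},\qquad M(\tilde\mu e^{-(r+1)\tilde U})\ge e^{g-1}.$$
On such a table, the maximizing witness of the sampled candidate therefore has overflow at most $2A$, except with probability $\beta=e^{2-A}$.

Let $\mathbf z_1,\mathbf z_2\in\mathcal N$ be neighbors, and put $\epsilon'=7\Lambda^4\rho$. By (7), a witness with overflow at most $2A$ on one of them keeps at least an $e^{-\epsilon'}$ fraction of its weight $\mu e^{-(r+1)U}$ on the other. Each normalizing constant is thus at least $(1-\beta)e^{-\epsilon'}$ times the other. For every event $E$,
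$$P_{\mathbf z_1}(E)\le\beta+\frac{e^{2\epsilon'}}{1-\beta}P_{\mathbf z_2}(E),\qquad\text{and hence}\qquad P_{\mathbf z_1}(E)\le e^{2\epsilon'}P_{\mathbf z_2}(E)+2\beta.$$

The distance to an unsafe table is therefore at least $\Lambda^{-5}/\rho-1\ge2\Lambda^{-6}/\rho$, and the test passes with probability $1-e^{-\Lambda}$. With probability $1-\beta$, the sampled $y$ has a witness with $u_i\le b_i+2A\le8\Lambda s$ for all $i$. Then $\mathrm{val}(y)\le\Lambda^{-1}\log(8\Lambda s)+\zeta\le1/2$.

### A.6 Completing the induction

There are at most $\Lambda/2$ recursive calls. By basic composition, the first privacy parameter is at most
$$\tfrac\Lambda2\cdot\Lambda^{8(Q-1)}\Lambda^5\rho+3\Lambda^7\rho\le\Lambda^{8Q}\rho.$$
The second privacy parameter and the failure probability are each at most $(\frac\Lambda2\Lambda^{Q-1}+3)e^{-\Lambda}\le\Lambda^Qe^{-\Lambda}$.

The values of $G$ sum to at most $4s$. The precision updates thus contribute at most $8\Lambda s$ to $\sum_ix_i$. The recursive calls contribute at most $16\Lambda\sum s'\le64s$. The total is at most $16\Lambda s$. ∎

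## Appendix B: Missing Proofs in Section 5

Fix a successful private learner with budget $K$. We often identify a record with its vector of losses. We repeatedly use the fact that changing unread entries does not change a run.

### B.1 Proof of Theorem 8(b)

**Instance.** Let $J=\lfloor\log_2\min\{p,1/\alpha\}\rfloor$. Arrange groups in levels $0,\dots,J$, where level $j$ has $q_j$ groups and
$$(q_0,\gamma_0,m_0)=(1,\,4\alpha,\,2^J),\qquad(q_j,\gamma_j,m_j)=\big(\lfloor(p-1)/J\rfloor,\,2^j\alpha,\,2^j\big)\quad(j\ge1).$$
Unused groups have zero loss. Put $b=d/(8(J+1))$. The assumption on $d$ gives $b\ge\log p$ and $b\ge C'J^2$ for a large constant $C'$.

Each of the $2^d$ hypotheses receives independent labels $c_0(h),\dots,c_J(h)$. The label $c_j(h)$ is $0$ with probability $e^{-2b}$, and is otherwise uniform on $[q_j]$. A record of group $(j,i)$ is the vector $(\mathbf 1\{c_j(h)=i\})_h$ with probability $\gamma_j$, and is zero otherwise.

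A hypothesis has all labels zero with probability $e^{-d/4}$. So with probability at least $0.9$, we have $\mathrm{OPT}=0$ and the learner succeeds.

**Success exposes many zero labels.** On that event, one of the following events holds:
$$\mathcal E_j:\qquad\sum_h\min\{1,m_jw(h)\}\,\mathbf 1\{c_j(h)=0\}\ge\frac{m_j}{4J}.$$
To see this, let $S_j=\{h:w(h)>2^{-j}\}$ for $j\ge1$. Every $h\in S_j$ has $c_j(h)=0$, since otherwise group $(j,c_j(h))$ has risk above $\alpha$. There are two cases.

- If $w(S_J)\ge1/2$, then $\sum_{j=1}^J2^{1-j}|S_j|\ge1/2$. Some $j$ has $|S_j|\ge2^j/(4J)$, and $\mathcal E_j$ holds.
- Otherwise, level $0$ forces $w\{c_0\ne0\}\le1/4$. Then $w$ has mass at least $1/4$ on $\{c_0=0\}\setminus S_J$, and $\mathcal E_0$ holds.

Fix $j$ with $\Pr[\mathcal E_j]\ge0.9/(J+1)$. In every run, at least half of the groups of level $j$ are sampled at most $n=2K/q_j$ times. So for some $i$, with probability at least $1/(5J)$, the event $\mathcal E_j$ holds and group $(j,i)$ is sampled at most $n$ times.

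**Erasing one row.** Replace the entries of that row after position $n$ by zeros. The probability of $\mathcal E_j$ remains at least $1/(5J)$. Now erase the rest of the row. This changes at most $X\sim\mathrm{Bin}(\lfloor n\rfloor,\gamma_j)$ entries, where $X$ is independent of the labels and of the other rows. Group privacy gives
$$\frac1{5J}\le\mathbb E[e^{\epsilon X}]\,\Pr\nolimits_{\rm erased}[\mathcal E_j]\le e^{2\epsilon\gamma_jn}\Pr\nolimits_{\rm erased}[\mathcal E_j].$$

The erased table does not distinguish $c_j(h)=0$ from $c_j(h)=i$. Condition on everything except these distinctions. Then $w$ is fixed, and the events $c_j(h)=0$ are independent, each with probability at most $q_je^{-2b}\le e^{-b}$. Use $e^{bx}\le1+xe^b$ for $x\in[0,1]$, and $\sum_h\min\{1,m_jw(h)\}\le m_j$. The exponential Markov inequality gives
$$\Pr\nolimits_{\rm erased}[\mathcal E_j]\le e^{m_j-bm_j/(4J)}\le e^{-bm_j/(8J)}.$$

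Thus $2\epsilon\gamma_jn\ge bm_j/(16J)$, that is, $K\ge bq_jm_j/(64J\epsilon\gamma_j)$. For every $j$ we have $q_jm_j/\gamma_j=\Omega(\min\{p,1/\alpha\}/(J\alpha))$, which proves the claim. ∎

### B.2 A fingerprinting lemma

Draw $\xi$ uniformly from $[-1,1]^{k\times q}$. Given $\xi$, a record is blank with probability $1-40\alpha$. Otherwise it is $(l,x)$, where $l$ is uniform on $[k]$ and $x\in\{\pm1\}^q$ has independent coordinates with mean vector $\xi_l$.

**Lemma 10.** *Let $m\ge1$ and $\delta\le\epsilon/\sqrt m$. Suppose an $(\epsilon,\delta)$-DP algorithm maps $K$ such records to a matrix $a\in\mathbb R^{k\times q}$ whose rows always satisfy $\|a_l\|_1\le1$ and $\|a_l\|_2^2\le1/m$. Then $\mathbb E\langle a,\xi\rangle\le120K\epsilon\alpha/\sqrt m$.*

*Proof.* Let $X_t=\langle a_{l_t},x_t-\xi_{l_t}\rangle$, with $X_t=0$ if record $t$ is blank. Let $\phi_{lj}(\xi)=\mathbb E[a_{lj}\mid\xi]$. Differentiating the likelihood gives
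$$(1-\xi_{lj}^2)\,\frac{\partial\phi_{lj}}{\partial\xi_{lj}}=\mathbb E\Big[a_{lj}\sum_{t:\,l_t=l}(x_{tj}-\xi_{lj})\ \Big|\ \xi\Big].$$
Integrating by parts and summing over $l,j$ yields $\sum_t\mathbb EX_t=2\,\mathbb E\langle a,\xi\rangle$.

Condition on record $t$ being non-blank. Define $X_t'$ like $X_t$, but with $a$ computed after replacing that record by a blank. Then $\mathbb EX_t'=0$, $\mathbb E|X_t'|\le m^{-1/2}$, and $|X_t|,|X_t'|\le2$. Applying privacy to the positive and negative parts gives
$$\mathbb EX_t\le e^\epsilon\,\mathbb E(X_t')_+-e^{-\epsilon}\,\mathbb E(-X_t')_++4\delta\le2\epsilon\,\mathbb E|X_t'|+4\delta\le6\epsilon/\sqrt m.$$
Multiply by $40\alpha$ and sum over $t$. ∎

### B.3 Proof of Theorem 8(c)

**Instance.** Let $q=p-1$, $k=\lfloor d/3\rfloor$ and $\gamma=m\alpha\le1/4$. The hypotheses are the triples $(j,u,\sigma)\in[q]\times[2^k]\times\{\pm1\}^k$. We call $j$ the *block*. For an output $w$, let $w_j$ be the mass of block $j$, and put $a_{lj}=\sum_{u,\sigma}w(j,u,\sigma)\sigma_l$.

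Group $0$ has the records of Section B.2. The loss is $1/2$ on a blank and $\frac12+\frac14(\frac25-\sigma_lx_j)$ on $(l,x)$. Thus
$$L_0(w)=\tfrac12+10\alpha\big(\tfrac25-\tfrac1k\langle a,\xi\rangle\big).$$

A record of group $j\in[q]$ is a vector $z$ of $2^k$ independent bits. It gives loss $z_u$ to $(j,u,\sigma)$, and loss $1/2$ to all other blocks. Let $(j^*,u^*)$ be uniform and independent of $\xi$. In the *null* model, all bits have mean $1/2+\gamma$. In the *planted* model, bit $u^*$ of group $j^*$ has mean $1/2$ instead.

**Success in the planted model.** Since $k$ is large, $\frac1k\sum_l|\xi_{lj^*}|\ge2/5$ with probability $0.99$. In that case, the hypothesis $(j^*,u^*,(\operatorname{sign}\xi_{lj^*})_l)$ shows that $\mathrm{OPT}\le1/2$. So with probability at least $0.98$,
$$\langle a,\xi\rangle\ge0.3k\qquad\text{and}\qquad w_j\le1/m\ \text{ for all }j\ne j^*.\tag{8}$$

**Transfer to the null model.** Suppose $K\le cqk/\gamma^2$ for a small constant $c$, since otherwise we are done. Let $n=\lfloor100K/q\rfloor$. Under the null, $j^*$ is independent of the run, so group $j^*$ is sampled more than $n$ times with probability at most $0.01$.

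Given $j^*$, compare the first $n$ entries of its row in the two models, averaging over $u^*$. The $\chi^2$-divergence of the planted law from the null law is
$$2^{-k}\Big[\Big(1+\frac{\gamma^2}{1/4-\gamma^2}\Big)^n-1\Big]\le2^{-k}e^{6\gamma^2n}\le10^{-4}.$$
These entries can thus be coupled to agree with probability $0.99$. Consequently (8) holds under the null with probability at least $0.96$.

**Applying privacy.** Under the null, if some $w_j$ exceeds $1/m$, then (8) fails with conditional probability at least $1-1/q\ge1/2$. Hence with probability at least $0.92$, both $\langle a,\xi\rangle\ge0.3k$ and $\max_jw_j\le1/m$ hold.

Replace $a$ by $0$ whenever $\max_jw_j>1/m$. Since $|a_{lj}|\le w_j$, the resulting matrix satisfies the norm conditions of Lemma 10, and
$$\mathbb E\langle a,\xi\rangle\ge(0.92\cdot0.3-0.08)k\ge0.19k.$$
The other rows are independent of $\xi$, so this matrix is a private function of the first $K$ records of group $0$. Also $\delta\le\epsilon\alpha\le\epsilon/\sqrt m$. Lemma 10 gives $K=\Omega(d\sqrt m/(\epsilon\alpha))$. ∎

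### B.4 Proof of Theorem 8(a)

**Terms in $p$.** Take two hypotheses. In the null model, their losses are independent fair bits in every group. Under the null, choose $h$ with $\Pr[w(h)\ge1/2]\ge1/2$. Also choose a group $i$ that is sampled more than $n=\lfloor10K/p\rfloor$ times with probability at most $0.1$.

In the alternative model, the loss of $h$ on group $i$ has mean $1/2+4\alpha$. There, success requires $w(h)\le1/4$, so $\Pr[w(h)\ge1/2]\le0.01$. Consider the hybrid table whose row $i$ follows the null for $n$ entries and the alternative afterwards. On it, $\Pr[w(h)\ge1/2]\ge0.4$.

The hybrid and alternative tables have total variation distance $O(\alpha\sqrt n)$, so $n=\Omega(\alpha^{-2})$. They can also be coupled to differ in $4\alpha n$ entries on average. Each changed entry alters the probability of an output event by at most $e^\epsilon-1+\delta\le3\epsilon$. So $n=\Omega(1/(\epsilon\alpha))$.

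**Terms in $d$.** By the previous bounds, we may assume that $d$ exceeds a large constant. Let all groups be identical, with independent Bernoulli losses of mean $1/2+4\alpha$, except for one random hypothesis of mean $1/2$. Success identifies that hypothesis, so Fano's inequality gives $K=\Omega(d/\alpha^2)$.

Finally, use group $0$ of Section B.3 with a single block, and give the other groups constant loss $1/2$. Then $\langle a,\xi\rangle\ge0.3k$ with probability $0.98$. Lemma 10 with $m=1$ gives $K=\Omega(d/(\epsilon\alpha))$. ∎
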